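# Limit laws and simultaneous confidence bands for kernel estimators of extreme conditional tail moments, with finite or infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Regression Conditional Tail Moment of order $a$ is the $a$-th moment of a loss above a high conditional quantile. El Methni, Gardes and Girard showed that its kernel estimator is asymptotically Gaussian at a fixed covariate value $x$ if the tail index satisfies $\gamma(x)<1/(2a)$. We study the same estimator for $\gamma<1/a$, both at a point and uniformly over a cube. We assume independent data, a Lipschitz kernel and design density, a uniform von Mises condition, an intermediate level and an undersmoothing bandwidth, with logarithmic strengthenings for the uniform results. No second-order tail condition is used.

We obtain the pointwise limit, Gaussian or stable, and an exact law of the logarithm for the Studentized error. This gives simultaneous bands whose coverage tends to one. When $\gamma<1/(2a)$ on the cube, we prove a Gaussian approximation of the maximal Studentized error, jointly with lower moments and the Value-at-Risk. This gives bands of asymptotically exact level. Without Studentization, the Gaussian uniform rate fails in dimension $p$ for every admissible bandwidth as soon as $a\max\gamma>1/(p+2)$.

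**Keywords:** Conditional tail moment, Heavy-tailed distributions, Kernel estimator, Self-normalization, Stable limit, Simultaneous confidence bands.

**AMS subject classification:** 62G32, 62G15, 62E20, 60F10.

## 1 Introduction

The Value-at-Risk locates the tail of a loss distribution, and the moments of the loss beyond it describe how severe that tail is. El Methni, Gardes and Girard [8] observed that many risk measures, including the Conditional Tail Expectation, Variance and Skewness, are functions of these quantities. They proposed kernel estimators for a level tending to zero and a covariate in $\mathbb R^p$. Their main result [8, Theorem 1] is the joint asymptotic normality of these estimators.

That theorem has two limitations. It requires $\gamma(x)<1/(2a)$, although the moment of order $a$ is finite for $\gamma(x)<1/a$. It also concerns one covariate value, whereas applications such as the rainfall study in [8] produce a whole map.

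The same authors later treated the other domains of attraction, still pointwise [9]. Heavier tails can be reached with semi-parametric estimators under a second-order condition: see [10] without covariates and [19] for expectile-based moments with covariates. Uniform results are available for the tail index, namely consistency in [11] and confidence bands over time in [14]. They rest on log-excesses, which have moments of all orders. For unbounded responses, the classical uniform theory of kernel regression ties the bandwidth to the number of finite moments [7].

We make three contributions. All assume independent observations, a uniform von Mises condition, a Lipschitz kernel and design density, and the rate condition (B) of Section 3, which is a uniform version of the rate conditions of [8].

1. For $a\gamma<1$, Theorem 1 gives the pointwise limit of the estimator, including the boundary case $a\gamma=1/2$. It also gives the exact asymptotic size of the maximal Studentized error over a cube.
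2. For $a\gamma<1/2$, Theorem 2 extends the joint limit theorem of [8] to suprema over arbitrary sets of covariate values and linear contrasts. No condition links the bandwidth to the number of moments. The resulting Gaussian band has vanishing coverage when $1/2<a\max\gamma<1$.
3. Theorem 3 shows that normalizing by the asymptotic variance of [8] cannot replace Studentization. It locates the critical exponent at which that normalization breaks down.

Several ideas come from elsewhere. Without covariates, the limit laws of extreme sums are studied in [5], and those of self-normalized sums in stable domains of attraction in [15]. The constants in Theorem 1(ii) are of the kind found by Shao [17] for self-normalized moderate deviations of i.i.d. sums (see also [13]), and we use his linearization of the normalizer. The estimated threshold is removed through the variational form of [16]. The Gaussian approximation uses the methods of [3, 4], in the tradition of [1].

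It is well known that self-normalization weakens moment conditions [12]. For maxima of self-normalized sums, see [2, 18]. By [18], however, Gaussian approximation under $r$ moments and arbitrary correlations requires, in the worst case, a dimension $o(n^{(r-2)/2})$. Here we have a continuum of coordinates, correlations arbitrarily close to one, and possibly barely two moments. Our proof uses the locality of the kernel: a very large loss affects few windows, and these windows do not carry the maximum.

Section 2 defines the estimators and the limit objects. Section 3 states the results, and Section 4 derives the confidence bands. The Appendix contains the proofs.

## 2 The Regression Conditional Tail Moment: estimation and Studentization

### 2.1 Risk measures and their estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from $(X,Y)\in\mathbb R^p\times\mathbb R$. Write $\bar F(\cdot|x)$ for the conditional survival function, and set
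$$Q(u|x)=\inf\{t:\bar F(t|x)\le u\},\qquad \varphi_b(y|x)=\mathbb E(Y^b\mathbb I\{Y>y\}|X=x).$$
For a level $\alpha=\alpha_n\to0$, the Regression Value-at-Risk and the Regression Conditional Tail Moment of order $a>0$ are
$$q(x)=Q(\alpha|x),\qquad R_a(x)=\varphi_a(q(x)|x)/\alpha .$$

Given a kernel $K$ and a bandwidth $h=h_n$, let $K_i(x)=K((x-X_i)/h)$ and
$$\hat\varphi_b(y|x)=\frac{\sum_iK_i(x)Y_i^b\mathbb I\{Y_i>y\}}{\sum_iK_i(x)},\qquad \hat Q(u|x)=\inf\{t:\hat\varphi_0(t|x)<u\}.$$
The estimators of [8] are $\hat q(x)=\hat Q(\alpha|x)$ and $\hat R_a(x)=\hat\varphi_a(\hat q(x)|x)/\alpha$. We write
$$k=nh^p\alpha,\qquad \kappa(x)=\alpha\sum_iK_i(x).$$

### 2.2 Studentized errors

For a single order $a$, define
$$\hat s_a^2(x)=\frac1{\kappa^2(x)}\sum_iK_i^2(x)\,(Y_i^a-\hat q^a(x))^2\,\mathbb I\{Y_i>\hat q(x)\},\qquad T_n(x)=\frac{\hat R_a(x)-R_a(x)}{\hat s_a(x)}.$$

For several orders $0=a_0<a_1<\dots<a_J$, index coordinates by $0,\dots,J$. Let $\zeta(y)=(1,y^{a_1}-1,\dots,y^{a_J}-1)^t$ if $y>1$, and $\zeta(y)=0$ otherwise. With $\hat\zeta_i(x)=\zeta(Y_i/\hat q(x))$, put
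$$S_n(x)=\kappa(x)\left(\frac{\hat\varphi_0(q(x)|x)}{\alpha}-1,\ \Big(\frac{\hat R_{a_j}(x)-R_{a_j}(x)}{\hat q^{a_j}(x)}\Big)_{1\le j\le J}\right)^t,\qquad V_n(x)=\sum_iK_i^2(x)\hat\zeta_i(x)\hat\zeta_i(x)^t .$$
For $\theta$ in the unit sphere $\mathbb S$ of $\mathbb R^{J+1}$, set
$$T_n(x,\theta)=\theta^tS_n(x)\big/(\theta^tV_n(x)\theta)^{1/2}.$$
Then $T_n(x)$ is the case $J=1$, $a_1=a$, $\theta=(0,1)^t$. Under our assumptions, these quantities are well defined with probability tending to one.

### 2.3 Limit objects

Let $0<\xi<1$. For $w$ real and $v>0$, or for $w$ purely imaginary and $v\ge0$, define
$$\psi(w,v;\xi)=\begin{cases}w^2/2-v,&\xi\le1/2,\\[1mm] \dfrac{2\xi-1}{2\xi^2}\displaystyle\int_0^\infty\big(e^{wz-vz^2}-1-wz\big)z^{-1-1/\xi}\,dz,&\xi>1/2.\end{cases}$$
Let $(\mathcal S_\xi,\mathcal V_\xi)$ satisfy $\mathbb E\exp(\mathrm it\mathcal S_\xi-v\mathcal V_\xi)=\exp\psi(\mathrm it,v;\xi)$.

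If $\xi\le1/2$, then $\mathcal S_\xi$ is standard Gaussian and $\mathcal V_\xi=1$. If $\xi>1/2$, they are the compensated sum and the sum of squares of the points of a Poisson process with intensity proportional to $z^{-1-1/\xi}$. In that case $\mathcal S_\xi$ is stable of index $1/\xi$, and $\mathcal V_\xi>0$.

For each sign, let $\lambda_\pm(\xi)$ be the positive root of
$$\psi(\pm\lambda,\lambda/2;\xi)=0 .$$
By Lemma 4, the root is unique and continuous in $\xi$. It equals $1$ for $\xi\le1/2$, and $\lambda_-(\xi)<1<\lambda_+(\xi)$ for $\xi>1/2$.

Finally, let $W=(W_0,\dots,W_J)^t$ consist of independent, continuous, centred stationary Gaussian fields on $\mathbb R^p$ with covariance function $\rho(v)=\|K\|_2^{-2}\int K(u)K(u+v)\,du$.

## 3 Main results

Let $\mathcal X\subset\mathbb R^p$ be a closed cube with non-empty interior, and let $\mathcal X^+$ be a compact neighbourhood of it.

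**(F)** There is $u_0>0$ such that $Q(\cdot|x)$ is positive and continuously differentiable on $(0,u_0)$ for all $x\in\mathcal X^+$. As $u\to0$, $-u\,\partial_u\log Q(u|x)\to\gamma(x)$ uniformly on $\mathcal X^+$, where $\gamma$ is continuous and positive.

**(L)** $X$ has a density $g$ that is positive and Lipschitz on $\mathcal X^+$.

**(K)** $K$ is a Lipschitz probability density that vanishes outside the unit ball.

Condition (F) is the von Mises condition, taken uniformly in $x$. The convergence may be arbitrarily slow.

Inference is made on non-empty sets $\mathcal X_n\subset\mathcal X$. Partition $\mathbb R^p$ into a grid of half-open cubes of side $h$, and call *cells* their non-empty intersections with $\mathcal X_n$. Let $N$ be the number of cells and $L=1+\log N$. Thus $L=1$ for a single point, and $L\sim p\log(1/h)$ for $\mathcal X_n=\mathcal X$. For a finite set $A$ of orders, let
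$$\omega=\sup_{x\in\mathcal X_n}\ \sup_{\|x'-x\|\le h}\ \max_{b\in A}\left|\frac{\varphi_b(q(x)|x')}{\varphi_b(q(x)|x)}-1\right| .$$

**(B)** $k\to\infty$, $\ \log L=o(\log k)$, $\ \alpha L\to0$ and $kL(h\vee\omega)^2\to0$.

For a single point, (B) reduces to the rate conditions of [8, Theorem 1], with the oscillation needed only at $q(x)$. As an example, take Pareto tails with positive Lipschitz scale and index, with $b\gamma<1$ for $b\in A$. Let $\alpha=n^{-r}$, $0<r<1$, and $h=n^{-t}$. Then $\omega=O(h\log n)$, and (B) holds on $\mathcal X$ whenever $(1-r)/(p+2)<t<(1-r)/p$.

Our first result covers the range $a\gamma<1$.

**Theorem 1** *Assume* (F), (L) *and* (K). *Let $a>0$, $A=\{0,a\}$ and $\xi(x)=a\gamma(x)$.*

*(i) Let $x\in\mathcal X$ satisfy $\xi=\xi(x)<1$, and assume* (B) *for $\mathcal X_n=\{x\}$. There is a non-random sequence $r_n=k^{\min(1/2,\,1-\xi)+o(1)}$ such that*
$$r_n\left(\frac{\hat R_a(x)}{R_a(x)}-1,\ \frac{\hat s_a(x)}{R_a(x)}\right)\xrightarrow{d}\big(\mathcal S_\xi,\mathcal V_\xi^{1/2}\big).$$
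*In particular, $T_n(x)\xrightarrow{d}\mathcal S_\xi/\mathcal V_\xi^{1/2}$.*

*(ii) Let $\max_{\mathcal X}\xi<1$, and assume* (B) *for $\mathcal X_n=\mathcal X$. Then, for each sign,*
$$\sup_{x\in\mathcal X}\ \frac{\pm\sqrt{\lambda_\pm(\xi(x))}\ T_n(x)}{\sqrt{2p\log(1/h)}}\xrightarrow{\mathbb P}1 .$$

On the range considered in [8], we can approximate the whole law of the maximal error, jointly over the orders. Let
$$\Gamma_n(x)=\alpha^{-1}\operatorname{Cov}\big(\zeta(Y/q(x))\,\big|\,X=x\big),\qquad u_n(x,\theta)=\frac{\Gamma_n^{1/2}(x)\theta}{\|\Gamma_n^{1/2}(x)\theta\|},\qquad G_n(x,\theta)=u_n(x,\theta)^tW(x/h).$$
Outer probabilities are understood if a supremum is not measurable.

**Theorem 2** *Assume* (F), (L), (K) *and $\max_{\mathcal X}\gamma<1/(2a_J)$. Let $\mathcal T_n\subset\mathcal X\times\mathbb S$ be non-empty non-random sets, with projections $\mathcal X_n$ on $\mathcal X$. Assume* (B) *with $A=\{a_i+a_j:0\le i,j\le J\}$. Then*
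$$\sup_{t\in\mathbb R}\Big|\mathbb P\Big(\sup_{\mathcal T_n}T_n\le t\Big)-\mathbb P\Big(\sup_{\mathcal T_n}G_n\le t\Big)\Big|\to0 .$$
*If $\mathcal T_n=\mathcal X_n\times\mathbb S$, the Gaussian supremum is $\sup_{\mathcal X_n}\|W(x/h)\|$. If $\mathcal T_n=\mathcal X_n\times\{\theta,-\theta\}$, it may be replaced by $\sup_{\mathcal X_n}|W_0(x/h)|$.*

The last two suprema do not depend on the law of $(X,Y)$. Taking a single point gives back the conclusion of [8, Theorem 1], here with a Lipschitz kernel and a locally uniform tail condition.

**Corollary 1** *Under the assumptions of Theorem 2 with $\mathcal X_n=\{x\}$,*
$$\sqrt k\left(\frac{\hat q(x)}{q(x)}-1,\Big(\frac{\hat R_{a_j}(x)}{R_{a_j}(x)}-1\Big)_{1\le j\le J}\right)\xrightarrow{d}\mathcal N\left(0,\frac{\|K\|_2^2\gamma^2(x)}{g(x)}\Sigma\right),$$
*where $\Sigma_{00}=1$ and, for $i,j\ge1$, $\Sigma_{0j}=a_j$ and $\Sigma_{ij}=a_ia_j\frac{2-(a_i+a_j)\gamma(x)}{1-(a_i+a_j)\gamma(x)}$.*

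For one order, with $\xi(x)=a\gamma(x)<1/2$, the asymptotic variance is therefore
$$\sigma_a^2(x)=\frac{2\xi^2(x)(1-\xi(x))}{1-2\xi(x)}\,\frac{\|K\|_2^2}{g(x)}.$$
At a fixed point, normalizing by $\sigma_a(x)/\sqrt k$ is equivalent to Studentizing. Over a cube it need not be.

**Theorem 3** *Under the assumptions of Theorem 1(ii), let $\xi^*=\max_{\mathcal X}\xi$ and $\nu_n=\log(n\alpha)/\log k$.*

*(i) If $\limsup\xi^*\nu_n<1/2$, then*
$$\sqrt{\frac{k}{2p\log(1/h)}}\ \sup_{x\in\mathcal X}\frac1{\sigma_a(x)}\left|\frac{\hat R_a(x)}{R_a(x)}-1\right|\xrightarrow{\mathbb P}1 .$$

*(ii) If $\liminf\xi^*\nu_n>1/2$, then for every $\varepsilon>0$, with probability tending to one,*
$$\sup_{x\in\mathcal X}\left|\frac{\hat R_a(x)}{R_a(x)}-1\right|\ge k^{(\xi^*-\varepsilon)\nu_n-1}.$$

The condition $kh^2\to0$, already present in [8], forces $n\alpha=kh^{-p}\ge k^{1+p/2}$ for large $n$. Hence $\nu_n\ge1+p/2$. If $\xi^*>1/(p+2)$, the uniform relative error therefore exceeds the Gaussian rate by a power of $k$, for every $(h,\alpha)$ satisfying (B). If $\xi^*>2/(p+2)$, it tends to infinity. For the Conditional Tail Expectation with $p=3$, these thresholds are $\gamma=1/5$ and $\gamma=2/5$. Both lie inside the range of Theorem 2.

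## 4 Application: Simultaneous confidence bands for maps of risk measures

In this section, $\mathcal X_n=\mathcal X$ and $\tau\in(0,1)$ is fixed.

### 4.1 Finite variance

Let $c_n$ and $c_n'$ be the $(1-\tau)$-quantiles of $\sup_{\mathcal X}|W_0(x/h)|$ and $\sup_{\mathcal X}\|W(x/h)\|$. Both can be simulated without the data.

**Corollary 2** *Under the assumptions of Theorem 2, for each $1\le j\le J$,*
$$\mathbb P\big(|\hat R_{a_j}(x)-R_{a_j}(x)|\le c_n\hat s_{a_j}(x)\ \text{ for all }x\in\mathcal X\big)\to1-\tau .$$
*Moreover, $\mathbb P\big(S_n(x)^tV_n^{-1}(x)S_n(x)\le c_n'^{\,2}\ \text{ for all }x\in\mathcal X\big)\to1-\tau$.*

The vector $S_n(x)$ is a known function of the data and of $(q(x),R_{a_1}(x),\dots,R_{a_J}(x))$. The second statement thus defines a simultaneous confidence region for these quantities. Its images cover, with asymptotic probability at least $1-\tau$, the maps of all risk measures built from them.

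### 4.2 Possibly infinite variance

Let $\hat\gamma(x)=\log\{\hat Q(\alpha/2|x)/\hat q(x)\}/\log2$, which belongs to the family of estimators in [6]. Put
$$\hat w_\pm(x)=\hat s_a(x)\sqrt{2p\log(1/h)/\lambda_\pm(a\hat\gamma(x))},\qquad \mathcal B_t(x)=\big[\hat R_a(x)-t\hat w_+(x),\ \hat R_a(x)+t\hat w_-(x)\big].$$

**Corollary 3** *Under the assumptions of Theorem 1(ii), each of the following holds with probability tending to one.*

*(i) If $t>1$, then $R_a(x)\in\mathcal B_t(x)$ for all $x\in\mathcal X$.*

*(ii) If $0<t<1$, then in any given subcube of $\mathcal X$, the map $R_a$ leaves $\mathcal B_t$ on both sides.*

*(iii) If $a\max_{\mathcal X}\gamma>1/2$, then the Gaussian band $\hat R_a\pm c_n\hat s_a$ does not contain $R_a$.*

By Theorem 1(i), the relative width of $\mathcal B_t$ at a fixed $x$ is of order $\sqrt{\log(1/h)}/r_n$. Uniformity thus costs only a factor $\sqrt{\log(1/h)}$ at that point, even if the tails are heavier elsewhere on the map. We do not obtain a prescribed limiting level $1-\tau$ when $a\max\gamma\ge1/2$.

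## 5 Appendix: Proofs

### 5.1 Preliminary results

Throughout, (F), (L), (K) and (B) hold with $A\supset\{a_0,\dots,a_J\}$. Let $\xi(x)=a_J\gamma(x)$, and let $\xi^*<1$ bound $\xi$ on all the sets $\mathcal X_n$. Fix $\eta>0$ with $(1+\eta)\xi^*<1$, and set
$$\ell=L+\log k=k^{o(1)},\qquad\delta=\sqrt{\ell/k},\qquad s(x)=\tfrac12\vee\xi(x),\qquad s_\eta(x)=\tfrac12\vee(1+\eta)\xi(x).$$
Note that $s_\eta\le s+\eta$, and that $\omega\le\delta$ for large $n$. The positive constants $c,C$ may change from line to line. All $o$ and $O$ terms are uniform in $x$, and we often omit the argument $x$. "W.h.p." means with probability tending to one.

We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by $M$, with variance $v^2$, is $O(v\sqrt\ell+M\ell)$ outside an event of probability $e^{-C'\ell}$, where $C'$ is as large as we wish. The bound therefore holds w.h.p. for $Nk^C$ such sums at once.

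For a cell $\Delta$, let $I_\Delta=\{i:\operatorname{dist}(X_i,\Delta)\le h\}$.

**Lemma 1** *W.h.p., $|I_\Delta|\le Cnh^p$ for all cells and, for all $x,x'\in\mathcal X_n$,*
$$\kappa(x)=k\{g(x)+O(k^{-1/3})\},\qquad\alpha\sum_iK_i(x)K_i(x')=k\big\{g(x)\|K\|_2^2\,\rho\big(\tfrac{x'-x}h\big)+O(k^{-1/3})\big\}.$$

**Proof.** By (L), the expectations have this form with error $O(h)=o(k^{-1/2})$. Take a net of mesh $h/k$ in each cell. The second sum vanishes if $\|x-x'\|>2h$, so at most $Nk^C$ sums are involved. Bernstein's inequality bounds their deviations, after multiplication by $\alpha$, by $O(k\delta)$. It also bounds $|I_\Delta|$. Since $K$ is Lipschitz, the estimates extend from the nets to the cells. ■

Unless stated otherwise, we now condition on a design $(X_1,\dots,X_n)$ satisfying Lemma 1. All bounds are uniform over such designs.

We may write $Y_i=Q(U_i|X_i)$, where the $U_i$ are i.i.d. uniform and independent of the design. Integrating (F) gives
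$$Q(u|x)/Q(v|x)=(v/u)^{\gamma(x)+o(1)}\quad\text{uniformly in }u,v\in(0,2\alpha],\ x\in\mathcal X^+ .\tag{1}$$
In particular, $R_{a_j}/q^{a_j}\to1/(1-a_j\gamma)$. If $x\in\mathcal X_n$ and $\|X_i-x\|\le h$, then $|\bar F(q(x)|X_i)/\alpha-1|\le\omega$. So (1) yields
$$\frac{q(x)}{q(X_i)}=1+O(\omega),\qquad \bar F(yq(x)|X_i)=\bar F(q(x)|X_i)\,y^{-1/\gamma(x)+o(1)}\quad\text{for }y\ge1-o(1).\tag{2}$$

Call an index $i$ *large* if $U_i\le\alpha k^{-1-\eta}$, and let $m_\Delta$ be the number of large indices in $I_\Delta$. Put
$$Z_i=\zeta(Y_i/q(X_i)),\qquad\bar Z_i=Z_i\,\mathbb I\{i\text{ not large}\},\qquad\mu_i=\mathbb EZ_i,\qquad\bar\mu_i=\mathbb E\bar Z_i,$$
$$\bar S(x)=\sum_iK_i(x)(\bar Z_i-\bar\mu_i),\qquad\bar V(x)=\sum_iK_i^2(x)\bar Z_i\bar Z_i^t .$$
For $x\in\Delta$ and $i\in I_\Delta$, (1) gives $\|Z_i\|\le C(U_i/\alpha)^{-\xi(x)-o(1)}\mathbb I\{U_i<\alpha\}$. Hence
$$\begin{gathered}\|\bar Z_i\|\le k^{(1+\eta)\xi+o(1)},\qquad\mathbb E\|Z_i\|\le C\alpha,\\ \mathbb E\|\bar Z_i\|^2\le\alpha k^{2s_\eta-1+o(1)},\qquad\|\mu_i-\bar\mu_i\|\le\alpha k^{\xi-1-\eta(1-\xi)+o(1)}.\end{gathered}\tag{3}$$

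**Lemma 2** *W.h.p., the following hold for all cells $\Delta$ and all $x,x'\in\Delta$.*

*(a) $m_\Delta\le C\ell/\log k$.*

*(b) $|\sum_iK_i(x)\mathbb I\{U_i<u\alpha\}-u\kappa(x)|\le Ck\delta$ for $u\in[0,2]$, and $\#\{i\in I_\Delta:|U_i/\alpha-1|\le u\}\le C(ku+\ell)$ for $u\in[0,1]$.*

*(c) $\sum_{I_\Delta}\|\bar Z_i\|\le Ck$ and $\sum_{I_\Delta}\|\bar Z_i\|^2\le k^{2s_\eta+o(1)}$.*

*(d) $\|\bar S(x)\|\le k^{s_\eta+o(1)}$ and $\|\bar S(x)-\bar S(x')\|\le h^{-1}\|x-x'\|\,k^{s_\eta+o(1)}+C$.*

*(e) $\bar V_{JJ}(x)\ge\max(ck,\,k^{2s-o(1)})$.*

**Proof.** A union bound over the subsets of size $m$ gives
$$\mathbb P(m_\Delta\ge m)\le(|I_\Delta|\alpha k^{-1-\eta})^m\le(Ck^{-\eta})^m,\tag{4}$$
which implies (a).

Bernstein's inequality and (3) give (c). They also give (b) and (d) for $x,x'$ in a net of mesh $h/k$ and $u$ in a grid of mesh $1/k$. Monotonicity extends (b) to all $u$. Moving $x$ by $h/k$ changes each $K_i$ by $O(1/k)$. By (c), (3) and the count in (b) with $u=1$, it changes the sums in (b) and (d) by $O(1)$. This proves (b) and (d).

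For (e), Lemma 1 shows that each net point has at least $cnh^p$ indices with $K_i\ge c$. These weights stay above $c/2$ within distance $h/k$ of the point. Outside an event of probability $e^{-ck}+e^{-c\ell^2}$, at least $ck$ of these indices have $U_i/\alpha\in[1/4,1/2]$, and at least one has $U_i/\alpha\in[1/k,\ell^2/k]$. By (1), the former have $\bar Z_{iJ}\ge c$, and the latter has $\bar Z_{iJ}\ge k^{\xi-o(1)}$. A union bound over the nets concludes. ■

We now remove the large indices from the statistics themselves:
$$S^\circ=S_n-\sum_{i\text{ large}}K_i\hat\zeta_i,\qquad V^\circ=V_n-\sum_{i\text{ large}}K_i^2\hat\zeta_i\hat\zeta_i^t,\qquad T^\circ(x,\theta)=\frac{\theta^tS^\circ(x)}{(\theta^tV^\circ(x)\theta)^{1/2}}.$$
By the Cauchy–Schwarz inequality, whatever the size of the removed terms,
$$T_n(x,\theta)\le\big\{(T^\circ(x,\theta))_+^2+m_\Delta\big\}^{1/2},\qquad x\in\Delta .\tag{5}$$

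**Proposition 1** *W.h.p., uniformly in $x\in\mathcal X_n$ and $\theta\in\mathbb S$, we have $\hat q/q=1+O(\delta)$ and*
$$\|S^\circ-\bar S\|\le Ck\omega+k^{s_\eta-1/2+o(1)}+k^{\xi-\eta(1-\xi)+o(1)},\tag{6}$$
$$\big|(\theta^tV^\circ\theta)^{1/2}-(\theta^t\bar V\theta)^{1/2}\big|\le k^{s_\eta-1/2+o(1)}+k^{1/4+o(1)}.\tag{7}$$

**Proof.** We work on the event of Lemma 2. Let $D_x(y)=\sum_iK_i\mathbb I\{Y_i>yq(x)\}$. By (2) and Lemma 2(b), for a large constant $C_1$,
$$D_x(1+C_1\delta)<\kappa<D_x(1-C_1\delta),\qquad D_x(y)=\kappa+O(k\delta)\quad\text{for }|y-1|\le C_1\delta .\tag{8}$$
Thus $|\hat q/q-1|\le C_1\delta$. There are almost surely no ties in this range, so $D_x(\hat q/q)=\kappa+O(1)$.

Fix $j\ge1$. Write $a=a_j$, $r=(\hat q/q)^a$ and $y_i=(Y_i/q(x))_+^a$, and let $\sum^\circ$ denote summation over the indices that are not large. Since $r\hat\zeta_{ij}=(y_i-r)_+$,
$$rS_j^\circ=\sum\nolimits^\circ K_i(y_i-r)_++rD_x(\hat q/q)-\kappa R_a/q^a .$$
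By (8) and Lemma 2(a),
$$\sum\nolimits^\circ K_i\{(y_i-r)_+-(y_i-1)_+\}=-\int_1^r\sum\nolimits^\circ K_i\mathbb I\{y_i>t\}\,dt=-(r-1)\kappa+O(\ell).$$
Therefore
$$rS^\circ_j=\sum\nolimits^\circ K_i(y_i-1)_+-\kappa(R_a/q^a-1)+O(\ell).\tag{9}$$

For $K_i>0$, (2) gives
$$|(y_i-1)_+-Z_{ij}|\le C\omega(1+Z_{ij})\mathbb I\{U_i\le2\alpha\}.\tag{10}$$
Also, $\mathbb E(y_i-1)_+=q^{-a}\varphi_a(q|X_i)-\varphi_0(q|X_i)=\alpha(R_a/q^a-1)+O(\alpha\omega)$. By (10), the same expansion holds for $\mu_{ij}$. Combining (9), (10) and Lemma 2(b, c), we get
$$rS_j^\circ=\sum_iK_i(\bar Z_{ij}-\mu_{ij})+O(k\omega+\ell).$$
Replacing $\mu_i$ by $\bar\mu_i$ costs $k^{\xi-\eta(1-\xi)+o(1)}$, by (3). Dividing by $r=1+O(\delta)$ costs $k^{s_\eta-1/2+o(1)}$, by Lemma 2(d). This proves (6) for $j\ge1$.

For $j=0$, we have $\mathbb I\{Y_i>q(x)\}=Z_{i0}$ unless $|U_i/\alpha-1|\le\omega$, and $\kappa=\sum K_i\mu_{i0}$. So Lemma 2(a, b) gives $S_0^\circ=\bar S_0+O(k\omega+\ell)$.

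Finally, $\hat q(x)/q(X_i)=1+O(\delta)$. Hence $|\hat\zeta_{ij}-Z_{ij}|\le C\delta(1+Z_{ij})\mathbb I\{U_i\le2\alpha\}$ for $j\ge1$, while $\hat\zeta_{i0}=Z_{i0}$ unless $|U_i/\alpha-1|\le C\delta$. By Minkowski's inequality and Lemma 2(b, c), the left side of (7) is at most $C\delta k^{s_\eta+o(1)}+C\sqrt{k\delta}$. ■

The next lemma concerns one order $a$, and $Z_i,\mu_i$ stand for their last coordinates. Put
$$S'(x)=\sum_iK_i(Z_i-\mu_i),\qquad V'(x)=\sum_iK_i^2Z_i^2,\qquad\Lambda(x,b)=\sum_i\Lambda_i,\quad\Lambda_i=\mathbb E\{(bK_iZ_i)^2\wedge1\}.$$
For $0\le b\le1$, (1) gives $c\alpha b^2K_i^2\le\Lambda_i\le\alpha$. Thus $\Lambda(x,\cdot)$ is continuous, vanishes at $0$, and is at least $ckb^2$. In particular, for $0<y=o(k)$, the equation $\Lambda(x,b)=y$ has a solution $b=o(1)$.

**Lemma 3** *Let $x_n\in\mathcal X_n$, $x_n\to x_0$ and $0<b_n\to0$. For fixed $(w,v)$ as in Section 2.3,*
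$$\mathbb E\exp\{wb_nS'(x_n)-vb_n^2V'(x_n)\}=\exp\big\{\big(\psi(w,v;\xi(x_0))+o(1)\big)\Lambda(x_n,b_n)\big\}.$$

**Proof.** Let $\beta=1/\xi(x_0)>1$ and $f(z)=e^{wz-vz^2}-1-wz$. The derivative $f'$ is bounded on $[0,\infty)$, and $f'(z)=(w^2-2v)z+O(z^2)$ near $0$.

Take any sequence of indices $i$ with $K_i>0$, and let $d=b_nK_i\to0$. By (1), uniformly in $z>0$,
$$\Pi_n(z):=\frac{\mathbb P(dZ_i>z)}{\mathbb P(dZ_i>1)}=\Big(\frac{d+1}{d+z}\Big)^{\beta+o(1)}.$$
Moreover,
$$\frac{\mathbb Ef(dZ_i)}{\Lambda_i}=\frac{\int_0^\infty f'(z)\Pi_n(z)\,dz}{\int_0^12z\Pi_n(z)\,dz}.$$
We have $\Pi_n(z)\to z^{-\beta}$, with $\Pi_n(z)\le z^{-\beta-o(1)}$ on $(0,1]$ and $\Pi_n(z)\le Cz^{-\beta+o(1)}$ on $[1,\infty)$.

If $\beta<2$, dominated convergence and an integration by parts show that the ratio tends to $\frac{\beta(2-\beta)}2\int_0^\infty f(z)z^{-1-\beta}dz=\psi$. If $\beta\ge2$, the denominator tends to infinity by Fatou's lemma, while both integrals remain bounded over $z\ge\varepsilon$, for each $\varepsilon>0$. The ratio then tends to $w^2/2-v=\psi$. Hence $\mathbb Ef(b_nK_iZ_i)=(\psi+o(1))\Lambda_i$ uniformly in $i$.

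With $t_i=b_nK_i\mu_i$, the $i$-th factor of the expectation is
$$e^{-wt_i}\{1+wt_i+\mathbb Ef(b_nK_iZ_i)\}=\exp\{\mathbb Ef(b_nK_iZ_i)+O(t_i^2+\Lambda_i^2)\}.$$
Since $t_i^2+\Lambda_i^2\le C\alpha\Lambda_i$, the result follows by multiplication. ■

**Lemma 4** *For each sign and each $\xi\in(0,1)$, the function $\Psi(\lambda)=\psi(\pm\lambda,\lambda/2;\xi)$ is differentiable on $(0,\infty)$ and has a unique zero $\lambda_\pm(\xi)$ there. It is negative before this zero and positive after it, and $\Psi'(\lambda_\pm)>0$. The functions $\lambda_\pm$ are continuous, equal $1$ on $(0,1/2]$, and satisfy $\lambda_-<1<\lambda_+$ on $(1/2,1)$.*

**Proof.** For $\xi\le1/2$, $\Psi(\lambda)=(\lambda^2-\lambda)/2$. Let $\xi>1/2$ and $f_\lambda(z)=e^{\lambda(\pm z-z^2/2)}-1\mp\lambda z$. Then $\Psi$ is convex, and it is differentiable by dominated convergence.

For almost every $z$, $f_\lambda(z)/\lambda$ is strictly increasing in $\lambda$. As $\lambda\to0$, it tends to $-z^2/2$. As $\lambda\to\infty$, it tends to $z$ for the minus sign, and to $+\infty$ on $(0,2)$ for the plus sign. Since $1<1/\xi<2$, monotone convergence shows that $\Psi(\lambda)/\lambda$ increases strictly from $-\infty$ to $+\infty$. This gives the zero and the signs. Convexity gives $\Psi'(\lambda_\pm)>0$.

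For $z>0$, we have $e^{z-z^2/2}<1+z$ and $e^{-z-z^2/2}>1-z$. Hence $\lambda_-<1<\lambda_+$.

For fixed $\lambda$, $\Psi(\lambda)$ is continuous in $\xi$. At $\xi=1/2$, this holds because the probability density $\frac{2\xi-1}{2\xi^2}(z^2\wedge1)z^{-1-1/\xi}$ concentrates at $0$ as $\xi\downarrow1/2$, while the contribution of $z\ge\varepsilon$ to $\Psi$ vanishes. The sign pattern then implies that the zeros are continuous. ■

The last lemma is a variant, for bounded summands, of the Gaussian approximation in [3]. We include the proof because we need a bound that does not involve the number of summands.

**Lemma 5** *Let $\chi_i$ be independent centred vectors in $\mathbb R^d$ with $\|\chi_i\|_\infty\le\varepsilon$, such that the coordinates of $S=\sum\chi_i$ have unit variance. Let $G$ be a centred Gaussian vector whose covariances differ from those of $S$ by at most $\varepsilon$. For $1\le\beta\le1/\varepsilon$ and $t\in\mathbb R$,*
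$$\mathbb P(\max_jS_j\le t)\le\mathbb P\big(\max_jG_j\le t+(1+\log d)/\beta\big)+C\varepsilon\beta^3,$$
*with $C$ absolute. The same holds with $S$ and $G$ interchanged.*

**Proof.** Take a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $f(z)=\phi(\log\sum_je^{\beta(z_j-t)}-\log d)$. It suffices to prove $|\mathbb Ef(S)-\mathbb Ef(G)|\le C\varepsilon\beta^3$.

The weights $\pi_j=e^{\beta z_j}/\sum_le^{\beta z_l}$ sum to one and satisfy $\partial_l\pi_j=\beta\pi_j(\mathbb I\{j=l\}-\pi_l)$. They change by a factor at most $e^4$ when $z$ moves by $2\varepsilon$ in the maximum norm. The chain rule therefore gives
$$\sum_{j,l}|\partial_{jl}f(z)|\le C\beta^2,\qquad\sum_{j,l}\sup_{\|v\|_\infty\le2\varepsilon}|\partial_{jl}f(z+v)-\partial_{jl}f(z)|\le C\varepsilon\beta^3 .\tag{11}$$

Take $G$ independent of the $\chi_i$, and let $Z_u=\sqrt uS+\sqrt{1-u}\,G$. Let $\chi_i'$ be copies of the $\chi_i$ and $\vartheta$ a uniform variable on $[0,1]$, independent of everything else. Taylor's formula around $Z_u-\sqrt u\chi_i$ and Gaussian integration by parts yield
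$$2\frac{d}{du}\mathbb Ef(Z_u)=\sum_{j,l}\Big\{\sum_i\mathbb E\big[\chi'_{ij}\chi'_{il}\,\partial_{jl}f(Z_u+v_i)\big]-\operatorname{Cov}(G_j,G_l)\,\mathbb E\partial_{jl}f(Z_u)\Big\},$$
where $v_i=\sqrt u(\vartheta\chi_i'-\chi_i)$. Now $\chi_i'$ is independent of $Z_u$, $\|v_i\|_\infty\le2\varepsilon$, and $\sum_i\mathbb E|\chi_{ij}\chi_{il}|\le1$. By (11), the right side is $O(\varepsilon\beta^3)$. Integrating over $u\in(0,1)$ concludes. ■

### 5.2 Proofs of main results

**Proof of Theorem 1.** Take $J=1$ and $\eta<1/4$, and keep only the last coordinate of each vector and the last diagonal entry of each matrix. Let $\bar T=\bar S/\bar V^{1/2}$ and $\tilde T=\sum K_i(\bar Z_i-\mu_i)/\bar V^{1/2}$. By Proposition 1 and Lemma 2(d, e), w.h.p.,
$$S^\circ-\bar S=o(\bar V^{1/2}),\qquad V^\circ/\bar V=1+O(k^{-1/4+o(1)}),\qquad|\bar T|\le k^{\eta+o(1)}.$$
Together with (3), this gives, uniformly in $x$,
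$$T^\circ=\bar T+o(1)=\tilde T+o(1).\tag{12}$$
If no large index has $K_i(x)>0$, then at $x$ we have $S_n=S^\circ$, $V_n=V^\circ$, $\bar V=V'$ and $\tilde T=S'/V'^{1/2}$.

*(i)* Choose a non-random $b\to0$ such that $\Lambda(x,b)$ has mean one with respect to the design. It is a sum of independent terms in $[0,\alpha]$, so its variance is at most $\alpha$. We may therefore restrict to designs with $|\Lambda(x,b)-1|\le\alpha^{1/4}$.

Lemma 3 with $w=\mathrm it$ gives $(bS',b^2V')\xrightarrow{d}(\mathcal S_\xi,\mathcal V_\xi)$. By (4), w.h.p. the window contains no large index. So $(bS_n,b^2V_n)$ has the same limit. Now
$$\Big(\frac{\hat R_a}{R_a}-1,\frac{\hat s_a}{R_a}\Big)=\frac{\hat q^a}{R_a\kappa}\,(S_n,V_n^{1/2}),\qquad\frac{\hat q^a}{R_a\kappa}=\frac{1-\xi}{kg}\,(1+o_{\mathbb P}(1)).\tag{13}$$
The convergence follows with $r_n=kg(x)b/(1-\xi)$. By Lemma 2(c, e), w.h.p. $k^{2s-o(1)}\le V'\le k^{2s+2\eta+o(1)}$. Since $\eta$ is arbitrarily small and $0<\mathcal V_\xi<\infty$, we get $b=k^{-s+o(1)}$. This gives the order of $r_n$.

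*(ii) Upper bound.* Fix a sign and $\varepsilon\in(0,1)$, and take $\eta<\varepsilon/10$. Since $kh^2\to0$, we have $\log k\le2\log(1/h)$ for large $n$. Hence $\ell=O(L)$, and w.h.p. $\max m_\Delta=o(L)$. By (5) and (12), w.h.p.,
$$\pm T_n\le(\pm\bar T)_++o(\sqrt L)\quad\text{on }\mathcal X.$$

Take a net of mesh $hk^{-2\eta}$ in each cell. These nets have at most $CNk^{2p\eta}\le e^{(1+5\eta)L}$ points in total. By Lemma 2(c, d), moving to the nearest net point changes $\bar S$ and $\bar V^{1/2}$ by at most $k^{s-\eta+o(1)}$, which is $o(\bar V^{1/2})$ by Lemma 2(e). It is therefore enough to show that w.h.p., at all net points,
$$\pm\tilde T(x)<t:=\{2(1+\varepsilon)L/\lambda_\pm(\xi(x))\}^{1/2}.$$

W.h.p., $ck\le\bar V\le k^2$ on $\mathcal X$. Since $\mathbb P(Z_i=0)\ge1/2$, the law of $\bar Z_i$ is bounded by $1+2\alpha k^{-1-\eta}$ times the law of $Z_i$. The product of these factors over $I_\Delta$ is at most $2$. Hence
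$$\mathbb P(\pm\tilde T\ge t,\ ck\le\bar V\le k^2)\le2\,\mathbb P(\pm S'\ge tV'^{1/2},\ ck\le V'\le k^2).\tag{14}$$

Let $\Xi_b=\pm bS'-b^2V'/2$, and choose $\varepsilon_1\in(0,1)$ with $(1-\varepsilon_1)(1-\varepsilon_1^2)(1+\varepsilon)\ge1+\varepsilon/2$. There is a geometric grid of $O(\log k)$ values $b=O(\sqrt{L/k})$ such that, on the last event in (14), one of them satisfies $t\le bV'^{1/2}\le(1+\varepsilon_1)t$. For that value,
$$\Xi_b\ge t^2/2-(bV'^{1/2}-t)^2/2\ge(1-\varepsilon_1^2)t^2/2 .$$

We claim that, for large $n$, uniformly over $x$ and the grid,
$$\mathbb E\exp\{(1-\varepsilon_1)\lambda_\pm(\xi(x))\,\Xi_b\}\le1 .$$
By compactness, it suffices to check this along sequences $x_n\to x_0$ and $b_n\to0$. Lemmas 3 and 4 give $\mathbb Ee^{\lambda'\Xi_b}\le1$ for $\lambda'=(1-\varepsilon_1/2)\lambda_\pm(\xi(x_0))$ and large $n$. Jensen's inequality extends this to all exponents in $(0,\lambda']$, and the claim follows from the continuity of $\lambda_\pm$.

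By Markov's inequality, (14) is at most $C(\log k)e^{-(1+\varepsilon/2)L}$. Its sum over the net points tends to zero, because $5\eta<\varepsilon/2$.

*Lower bound.* Let $x_0$ be the centre of $\mathcal X$. Let $\Psi$ be the function of Lemma 4 for $\xi(x_0)$, with zero $\lambda_0$, and let $d_0=\Psi'(\lambda_0)>0$. Within distance $1/L$ of $x_0$, choose $e^{(1-o(1))L}$ points that are more than $2h$ apart. At each such point $x$, choose $b=o(1)$ with
$$\Lambda(x,b)=y:=(1-\varepsilon)L/(\lambda_0d_0).$$
By Lemma 3, $y^{-1}\log\mathbb Ee^{\lambda\Xi_b}\to\Psi(\lambda)$ for every $\lambda>0$, uniformly over these points.

Let $\mathbb P^*$ be the probability with density proportional to $e^{\lambda_0\Xi_b}$. Then $y^{-1}\log\mathbb E^*e^{u\Xi_b}\to\Psi(\lambda_0+u)$ for $|u|<\lambda_0$. By Chernoff's bound, $\Xi_b/y\to d_0$ in $\mathbb P^*$-probability. Moreover, $\mathbb P^*$ is a product measure whose factors have densities at most $e^{\lambda_0/2}/(1-\alpha)$. So the $\mathbb P^*$-probability that the window contains a large index is $O(k^{-\eta})$.

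Let $E_x$ be the event that $|\Xi_b/(d_0y)-1|\le\varepsilon$ and that no large index has $K_i(x)>0$. We have shown that $\mathbb P^*(E_x)\to1$. Since $\Psi(\lambda_0)=0$,
$$\mathbb P(E_x)\ge\exp\{-(1+\varepsilon)\lambda_0d_0y+o(y)\}=e^{-(1-\varepsilon^2+o(1))L}.$$
The windows are disjoint, so the events $E_x$ are independent. W.h.p. one of them therefore occurs, together with (12) and the event of Lemma 2. At that point $V'>0$ and $\Xi_b>0$, whence
$$\pm\frac{S'}{V'^{1/2}}=\frac{\Xi_b+b^2V'/2}{bV'^{1/2}}\ge\sqrt{2\Xi_b}\ge(1-\varepsilon)\sqrt{2L/\lambda_0}.$$
By (12), the same bound holds for $\pm T_n(x)$ up to $o(1)$. Finally, $\lambda_\pm(\xi(x))\to\lambda_0$, $L\sim p\log(1/h)$, and $\varepsilon$ is arbitrary. ■

**Proof of Theorem 2.** Choose $\eta<1$ with $(1+\eta)\xi^*<1/2$. Then $s_\eta=1/2$ and $\|\bar Z_i\|\le k^{1/2-c}$.

*Step 1: covariances.* By (1), $\Gamma_n(x)$ converges uniformly to $\Gamma(x)=\int_0^1\zeta(u^{-\gamma(x)})\zeta(u^{-\gamma(x)})^t\,du$. This matrix is continuous in $x$, and it is positive definite because distinct powers are linearly independent. So the eigenvalues of $\Gamma_n(x)$ lie in $[c,C]$.

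For $x\in\mathcal X_n$ and any value of $X_i$ within distance $h$ of $x$,
$$\operatorname{Cov}(\bar Z_i)=\alpha\{\Gamma_n(x)+O(k^{-c})\}.\tag{15}$$
Indeed, the first two moments of $\zeta(Y_i/q(x))$ are fixed linear combinations of the $q(x)^{-b}\varphi_b(q(x)|X_i)$, $b\in A$. They are therefore within $O(\alpha\omega)$ of their values at $X_i=x$. Replacing $q(x)$ by $q(X_i)$ costs $O(\alpha\omega)$, by (2) and (10). Truncation costs $O(\alpha k^{-c})$, because $2\xi^*<1$.

Applying (15) at the midpoint shows that $\Gamma_n(x')=\Gamma_n(x)+O(k^{-c})$ whenever $x,x'\in\mathcal X_n$ and $\|x-x'\|\le2h$. Let $\sigma^2(x,\theta)=\operatorname{Var}(\theta^t\bar S(x))$, which is of exact order $k$, and let $H(x,\theta)=\theta^t\bar S(x)/\sigma(x,\theta)$. By Lemma 1 and (15),
$$\operatorname{Cov}\big(H(x,\theta),H(x',\theta')\big)=\rho\big(\tfrac{x'-x}h\big)\,u_n(x,\theta)^tu_n(x',\theta')+O(k^{-c}).\tag{16}$$
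The main term is the covariance of $G_n$.

Consider two points over the same cell, at distance $r$ in the coordinates $(x/h,\theta)$. Their values of $\sigma$ differ by at most $Cr\sqrt k$. So Lemma 2(d) gives, w.h.p.,
$$|H|\le k^{o(1)},\qquad|H(x,\theta)-H(x',\theta')|\le rk^{o(1)}+Ck^{-1/2}.\tag{17}$$

*Step 2: Gaussian approximation of $H$.* Let $M$, $M^H$ and $M^G$ be the suprema of $T_n$, $H$ and $G_n$ over $\mathcal T_n$. By (K), the field $(v,u)\mapsto u^tW(v)$ is Lipschitz in $L^2$ on $(\mathcal X_n/h)\times\mathbb S$. This set is covered by $N(C/r)^{p+J}$ balls of radius $r\le1$. By Dudley's bound, $\mathbb EM^G\le C\sqrt L$, and the oscillation of the field at scale $1/k$ is $O_{\mathbb P}(\sqrt\ell/k)$.

By [4, Theorem 2.1], the almost surely finite supremum $\mathcal M$ of a separable centred Gaussian process with unit variances satisfies $\mathbb P(|\mathcal M-t|\le\varepsilon)\le4\varepsilon(\mathbb E\mathcal M+1)$ for all $t$ and all $\varepsilon\ge0$. Thus
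$$\sup_t\mathbb P(|M^G-t|\le\varepsilon)\le C\varepsilon\sqrt L .\tag{18}$$

Over each cell, take a $1/k$-net of $\mathcal T_n$ in the coordinates $(x/h,\theta,u_n)$. There are at most $Nk^C$ points in total. Restricting to them changes $M^H$ and $M^G$ by $O_{\mathbb P}(k^{-1/2})$. By (16), Lemma 5 applies with $\varepsilon=Ck^{-c}$ and $\beta=k^{c/4}$. Using (18) and $\ell=k^{o(1)}$, we obtain
$$\sup_t|\mathbb P(M^H\le t)-\mathbb P(M^G\le t)|\to0 .\tag{19}$$
Applied to $\mathcal X_n\times\mathbb S$, this also shows that $\sup|H|=O_{\mathbb P}(\sqrt L)$.

*Step 3: from $H$ to $T^\circ$.* We have $\mathbb E\bar V=\operatorname{Cov}(\bar S)+O(k\alpha)$. Since $\|\bar Z_i\|^2\le k^{1-2c}$, Bernstein's inequality on nets of mesh $h/k$ gives, w.h.p.,
$$\sup_x\|\bar V-\mathbb E\bar V\|=O(k^{1-c}).\tag{20}$$
By (7), $\theta^tV^\circ\theta=\sigma^2\{1+O(\alpha+k^{-c})\}$. With (6) and (B), it follows that
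$$\sup_{\mathcal X_n\times\mathbb S}|T^\circ-H|=O_{\mathbb P}\big((\alpha+k^{-c})\sqrt L+\sqrt k\,\omega\big)=o_{\mathbb P}(L^{-1/2}).\tag{21}$$

*Step 4: the large indices do not affect the supremum.* We show that $M-M^H=o_{\mathbb P}(L^{-1/2})$. If $N\le k^{\eta/2}$, then by (4) w.h.p. all the $m_\Delta$ vanish, and (21) suffices. Passing to subsequences, we may assume $N>k^{\eta/2}$. Put
$$z=2\log N-\tfrac\eta2\log k>0,\qquad t_0=\big(z+\tfrac\eta4\log k\big)^{1/2}.$$

The set $\mathcal T_n$ contains $cN$ points whose covariate values are more than $2h$ apart. At these points, the values of $G_n$ are independent standard Gaussian variables. The expected number of them above $t_0$ is at least $ck^{\eta/8}/\sqrt L\to\infty$. By (19), w.h.p.,
$$M^H>t_0 .\tag{22}$$

Next, fix $(x,\theta)\in\Delta\times\mathbb S$, an integer $1\le m\le\ell$, and $0\le t\le\sqrt{2L}$. Conditioning $m$ given indices to be large sets their $\bar Z_i$ to zero and leaves the law of the others unchanged. Setting these terms to zero changes $H$ by at most $C\ell k^{-c}$. The variable $H$ has unit variance and summands of size $O(k^{-c})$. Bernstein's bound $\exp\{-u^2/(2+Ck^{-c}u)\}$ therefore gives $\mathbb P(H\ge t-C\ell k^{-c})\le Ce^{-t^2/2}$. Summing over subsets as in (4),
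$$\mathbb P(H\ge t,\ m_\Delta\ge m)\le C(Ck^{-\eta})^me^{-t^2/2}.$$
Use this with $t^2=z-1-m$, and use (4) instead when $z-1-m<0$. We get
$$\mathbb P(H_+^2+m_\Delta>z-1,\ 1\le m_\Delta\le\ell)\le C\sum_{m\ge1}(Ck^{-\eta})^me^{-(z-1-m)/2}\le Ck^{-3\eta/4}/N .$$

Take a net of mesh $k^{-\eta/(4p+4J)}$ in each set $\Delta\times\mathbb S$, in the coordinates $(x/h,\theta)$. These nets have at most $CNk^{\eta/4}$ points in total. A union bound, Lemma 2(a) and (17) show that, w.h.p.,
$$\sup_{\Delta\times\mathbb S}H_+^2+m_\Delta\le z\quad\text{for every cell with }m_\Delta\ge1 .$$
By (5) and (21), both $H$ and $T_n$ are w.h.p. at most $\sqrt{z+1}$ over these cells. Over the other cells, $T_n=T^\circ$. By (21), (22) and $t_0^2-z\to\infty$, both $M^H$ and $M$ are then equal to their suprema over the cells with $m_\Delta=0$. Hence $M-M^H=o_{\mathbb P}(L^{-1/2})$, and (18) and (19) give the main assertion.

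As $\theta$ ranges over $\mathbb S$, so does $u_n(x,\theta)$. This identifies the supremum for $\mathcal X_n\times\mathbb S$. For $\mathcal X_n\times\{\theta,-\theta\}$, we have $u_n(x,\theta)^tu_n(x',\theta)=1+O(k^{-c})$ when $\|x-x'\|\le2h$. So (16) remains true with $u_n(x,\pm\theta)$ replaced by $\pm(1,0,\dots,0)^t$, and the same proof applies. ■

**Proof of Corollary 1.** By (4) and Steps 1 and 3 above, $V_n(x)/k\to g\|K\|_2^2\Gamma(x)$ in probability. Theorem 2 with $\mathcal T_n=\{(x,\theta)\}$ and the Cramér–Wold device then give
$$\sqrt k\,S_n/\kappa\xrightarrow{d}\mathcal N(0,\|K\|_2^2\Gamma/g).$$
With $\xi_j=a_j\gamma(x)$ and $i,j\ge1$,
$$\Gamma_{00}=1,\qquad\Gamma_{0j}=\frac{\xi_j}{1-\xi_j},\qquad\Gamma_{ij}=\frac{\xi_i\xi_j(2-\xi_i-\xi_j)}{(1-\xi_i)(1-\xi_j)(1-\xi_i-\xi_j)} .$$
As in (13), $\hat R_{a_j}/R_{a_j}-1=(1-\xi_j+o_{\mathbb P}(1))S_{n,j}/\kappa$.

For fixed $z$, (2) shows that $D_x(1+z/\sqrt k)-D_x(1)$ has mean $-\kappa z/(\gamma\sqrt k)+o(\sqrt k)$ and variance $O(\sqrt k)$. Hence
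$$D_x(1+z/\sqrt k)-\kappa=S_{n,0}-\kappa z/(\gamma\sqrt k)+o_{\mathbb P}(\sqrt k),$$
locally uniformly in $z$ by monotonicity. The left side changes sign at $z=\sqrt k(\hat q/q-1)$. This value therefore equals $\gamma\sqrt kS_{n,0}/\kappa+o_{\mathbb P}(1)$, and the stated covariance follows. ■

**Proof of Theorem 3.** We use the scalar notation of the proof of Theorem 1. Recall that $\nu_n\ge3/2$ for large $n$, and that (13) holds uniformly in $x$ by Proposition 1.

*(i)* Choose $\eta$ with $\limsup\nu_n<1+\eta<1/(2\xi^*)$. Then $n\alpha k^{-1-\eta}\to0$, so w.h.p. no index is large and $V_n=V^\circ$. The bound (20) holds, since its proof uses only (3) and Lemma 2(c). By (1), Lemma 1 and (7), $V_n=kg\|K\|_2^2\Gamma_{11}(1+o_{\mathbb P}(1))$ uniformly. So (13) gives, uniformly,
$$\hat R_a/R_a-1=k^{-1/2}\sigma_aT_n\,(1+o_{\mathbb P}(1)).$$
Theorem 1(ii), with $\lambda_\pm=1$, concludes.

*(ii)* We may take $\varepsilon$ and $\eta$ as small as we wish. Choose a closed ball in the interior of $\mathcal X$ on which $\xi\ge\xi^*-\varepsilon/3$. Unconditionally, the number of indices with $X_i$ in this ball and $U_i\le\alpha(n\alpha)^{-1+\varepsilon/3}$ is binomial, with mean tending to infinity. So w.h.p. such an index $i$ exists. It is large because $\nu_n\ge3/2$, and (1) gives $Z_i\ge(n\alpha)^{\xi^*-2\varepsilon/3}$.

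Choose $x\in\mathcal X$ with $K_i(x)=\|K\|_\infty$. All large indices contribute non-negative terms to $S_n(x)$. By Proposition 1 and Lemma 2(d),
$$S_n(x)\ge c\,k^{(\xi^*-2\varepsilon/3)\nu_n}-k^{\max(1/2,\,\xi^*)+\eta+o(1)}.$$
Since $\liminf\xi^*\nu_n>\max(1/2,\xi^*)$, the first term dominates for small $\varepsilon$ and $\eta$. The result follows from (13). ■

**Proof of Corollary 2.** Apply Theorem 2 to $\mathcal X\times\{e_j,-e_j\}$, where $e_j$ is the $j$-th basis vector, and to $\mathcal X\times\mathbb S$. In the second case, $\sup_\theta T_n(x,\theta)=(S_n^tV_n^{-1}S_n)^{1/2}$. By (18), the Gaussian suprema have continuous distribution functions. ■

**Proof of Corollary 3.** By (2) and Lemma 2(b), w.h.p. $D_x(y)/\kappa=y^{-1/\gamma(x)}+o(1)$, uniformly in $x$ and in $y$ in compact subsets of $[1,\infty)$. Hence $\hat Q(\alpha/2|x)/q(x)\to2^{\gamma(x)}$ uniformly in probability, and $\hat\gamma$ is uniformly consistent. By Lemma 4, so is $\lambda_\pm(a\hat\gamma)$. Statements (i) and (ii) follow from Theorem 1(ii), applied to $\mathcal X$ and to the subcube.

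For (iii), take a subcube on which $a\gamma>1/2$. There $\max\lambda_-(a\gamma)<1$, so Theorem 1(ii) gives $\sup(-T_n)\ge(1+c)\sqrt{2L}$ w.h.p. On the other hand, Gaussian concentration in each cell gives
$$\mathbb P\Big(\sup_{\mathcal X}|W_0(x/h)|>C+t\Big)\le2Ne^{-t^2/2},\qquad t\ge0.$$
Therefore $c_n\le(1+o(1))\sqrt{2L}$, and w.h.p. $\sup(-T_n)>c_n$. ■
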